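# The Cap Is the Speed-Up: Exact Scaling Laws and a Confidence Ceiling for Adaptive Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency (SC) answers a question by a plurality vote over samples from a language model. Blend-ASC shares a budget across a dataset by repeatedly sampling a question of low confidence. It also has a safeguard: a question is skipped while it holds more than 16 times the average number of samples. We ask what this number does. On datasets with power-law margins, we prove that it determines the leading-order error. With cap κ, every way of blending the two confidence scores is asymptotically exactly κ times more sample-efficient than SC. This law holds up to a critical cap, of order $\bar x/\log\bar x$ for generic margins and $\bar x$ samples per question. Just below that cap, the error matches the oracle rate up to a logarithmic factor. Above it, the error decays more slowly than every power of $\bar x$, and polynomially above it the error does not vanish. For uncapped Adaptive SC on large datasets, we identify the obstruction exactly. As the budget grows, the confidence level reached converges to $\Phi(1.3069\ldots)\approx90.4\%$, and a question whose first three samples agree never receives a fourth.

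## 1 Introduction

Self-consistency (Wang et al., 2023) improves the reasoning of a language model by drawing several answers and returning the most frequent one. Feng et al. (2026) explained its cost on a dataset through the *margin* $m=(\sqrt{p_1}-\sqrt{p_2})^2$, where $p_1$ and $p_2$ are the two largest answer probabilities. Suppose that the margin has density of order $m^{-r}$ near zero. In their error model, uniform sampling has error of order $\bar x^{-(1-r)}$, while an oracle that knows the margins achieves $\bar x^{-(1-r)/r}$. They identify $r=1/2$ as the natural case.

Their algorithm, Blend-ASC, does not know the margins. It ranks questions by the confidence scores of Adaptive SC (ASC; Aggarwal et al., 2023) and PPR-1v1 (Jain et al., 2022), and samples according to a mixture of the two ranks. They report that ASC alone often stalls at large budgets, and that PPR-1v1 spends too much on a few questions. To counter the second problem, they cap each question at 16 times the average sample count.

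This raises a question: **how much of the gain comes from the blend, and how much from the cap?** We show that the cap determines the leading term of the error, and that the blending schedule has no effect on that term. We prove three results.

1. **An exact scaling law.** With cap κ, the error is asymptotic to that of SC with κ times the budget. The limiting speed-up of Blend-ASC is therefore 16.
2. **A critical cap.** This law holds for growing caps up to the scale $(\bar x/\log\bar x)^{(1-r)/r}$. Beyond that scale, every blend is worse than uniform sampling. This determines the best rate available to the whole family.
3. **A confidence ceiling.** With a cap polynomially above the critical one, ASC behaves like a stopping rule with a fixed confidence threshold. We compute the threshold.

All results concern the actual error of the plurality vote, and they allow infinitely many distinct answers.

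## 2 Blend-ASC as Least-Confident-First Sampling

**Setup.** A question is a finite or countable probability vector $p_1>p_2\ge p_3\ge\cdots$, and its samples are independent draws from $p$. We study the reducible error, so the target is answer 1. A dataset consists of $N$ independent questions from a distribution $\mathcal D$. The total budget is $T=N\bar x$.

Question $i$ ends with $x_i$ samples and returns its most frequent answer, with ties broken uniformly. We write $\mathrm{err}$ for the expected fraction of wrong answers, averaged over the dataset and the samples. We write $\mathrm{err}_{\rm SC}(x)$ for this quantity when every question gets $x$ samples.

**Confidence scores.** After $\ell\ge1$ samples of a question, let $a\ge b$ be its two largest counts, and let $f_{a,b}$ be the $\mathrm{Beta}(a+1,b+1)$ density. The ASC and PPR-1v1 scores are

$$U=\int_0^{1/2}f_{a,b}(y)\,dy,\qquad V=w\,f_{a,b}(1/2).$$

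Larger scores mean less confidence, and $1-U$ is the *confidence level* of ASC.

In PPR-1v1, $w$ is the number of possible answers minus one. Feng et al. use a plug-in value, with unspecified corrections for degenerate counts. We model these choices by allowing any $w\in[1/w_0,\,w_0\ell]$ computed from the counts, for a constant $w_0\ge1$.

**Blends.** Each question first receives one sample. Fix a *cap* $\kappa\in[1,N]$. When $t$ samples have been drawn in total, a question is *eligible* if it holds at most $\kappa t/N$ of them. Taking $\kappa=N$ removes the cap.

A *blend* is any rule that samples an eligible question at each step, subject to one restriction: it never picks a question if another eligible question has both a strictly larger $U$ and a strictly larger $V$. The rule may be randomized, and it observes only which samples agree.

Blend-ASC minimizes a convex combination of the two ranks, so it is a blend with $\kappa=16$. Budgeted ASC, which maximizes $U$, and budgeted PPR-1v1, which maximizes $V$, are also blends.

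## 3 Scaling Laws for Capped Allocation

**Assumptions.** Let $m'=(\sqrt{p_1}-\sqrt{p_3})^2$. We assume that there are constants $r\in(0,1)$ and $c_0,C_0,\rho>0$ such that:

- **(A1)** $\mathbb P(m\le t)\sim c_0t^{1-r}$ as $t\to0$.
- **(A2)** $\mathbb P(m\le t,\ m'\le u)\le C_0t^{1-r}u^r$ for all $t,u\in(0,1]$.
- **(A3)** $p_1\ge\rho$ almost surely.

The first is the power law of Feng et al. The second makes three-way near-ties rarer than two-way near-ties. The third excludes arbitrarily diffuse questions.

All three hold with $r=1/2$ when $p$ is obtained by sorting a vector with a continuous positive density on the closed $K$-answer simplex. We call $r=1/2$ the *generic* case. With two answers, (A1) implies the other two assumptions for every $r$.

**Main result.** All limits are taken as $\bar x\to\infty$. The size $N$, the cap κ and the blend may depend on $\bar x$. Define

$$\kappa^*=\left(\frac{\bar x}{\log\bar x}\right)^{(1-r)/r},\qquad A=\frac{c_0\,\Gamma(3/2-r)}{2\sqrt\pi}.$$

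> **Theorem 1.** Under (A1)–(A3), every blend satisfies the following.
>
> **(a)** If $\kappa/\kappa^*\to0$, then $\mathrm{err}\to0$. If also $N\ge\kappa\log\bar x$, then
> $$\mathrm{err}\sim\mathrm{err}_{\rm SC}(\lceil\kappa\bar x\rceil)\sim A\,(\kappa\bar x)^{-(1-r)}.$$
>
> **(b)** If $\kappa/\kappa^*\to\infty$, then $\mathrm{err}\ge\bar x^{-o(1)}$.
>
> **(c)** If $\kappa\ge(\kappa^*)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\liminf\mathrm{err}>0$.

All proofs are in the appendix. Under the conditions of part (a), SC needs $(16+o(1))\bar x$ samples per question to match Blend-ASC, and the two methods have the same scaling exponent.

The transition comes from a counting constraint. Fewer than $N/\kappa$ questions can be ineligible at once. Below $\kappa^*$, there is room to bring every unresolved question up to the cap. Above $\kappa^*$, there are too many near-ties, so one of them is always eligible. It takes priority over any question that began with a sufficiently long run of identical wrong answers, and such mistakes are never corrected.

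**The best cap.** Theorem 1 also determines how well the family can be tuned.

> **Corollary 2.** Let $e^*=\bar x^{-(1-r)/r}(\log\bar x)^{(1-r)^2/r}$. Every choice of caps and blends has $\liminf \mathrm{err}/e^*>0$. Conversely, let $\omega\to\infty$ arbitrarily slowly. If $\kappa=\kappa^*/\omega\ge1$ and $N\ge\kappa\log\bar x$, then $\mathrm{err}\sim A\,\omega^{1-r}e^*$.

In the generic case, replacing 16 by $\bar x/\log^2\bar x$ improves the error from order $\bar x^{-1/2}$ to $(\log\bar x)/\bar x$. No cap improves on the order $\sqrt{\log\bar x}/\bar x$, so the oracle rate $1/\bar x$ remains out of reach. Raising the cap to $\bar x$ already destroys every polynomial rate.

**Comparison with prior work.** Corollary 4 of Feng et al. gives exponential decay for the PPR-1v1 stopping rule when the questions are fixed and the target error tends to zero. Theorem 1 shows how large the budget must be before an uncapped rule benefits from such decay. For $\kappa=N$ and $r=1/2$, the error stays bounded away from zero when $T\le N^{2-\varepsilon}$, and tends to zero when $T\ge N^{2+\varepsilon}$. Uniform sampling needs only $T/N\to\infty$.

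## 4 A Confidence Ceiling for Adaptive Self-Consistency

For ASC, we can describe the state in which the algorithm stalls. We first find the cost of reaching a given confidence level, and then compare it with the budget.

### 4.1 Fixed Confidence

Let Φ be the standard normal distribution function. Let $\tau_z$ be the first sample count at which a question has $1-U\ge\Phi(z)$. For $\gamma\in(0,1)$, consider Kummer's function

$$g_\gamma(y)={}_1F_1\!\left(-\gamma;\tfrac12;\tfrac{y^2}2\right)=1-\sum_{k\ge1}\frac{2^k\,\gamma\prod_{j=1}^{k-1}(j-\gamma)}{(2k)!}\,y^{2k}.$$

It has a unique positive zero $\zeta(\gamma)$. The map ζ is a decreasing bijection from $(0,1)$ to $(1,\infty)$, and we denote its inverse by $\beta$. This is the classical exponent for survival between square-root boundaries (Breiman, 1967; Shepp, 1967).

> **Proposition 3.** Assume (A1)–(A3), and draw a question from $\mathcal D$. If $1<z<\zeta(r)$, then $\mathbb E\tau_z<\infty$. If $z\ge\zeta(r)$, then, as $n\to\infty$,
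> $$\mathbb P(\tau_z>n)=n^{-(1-r)-\beta(z)+o(1)}.$$
> In particular, $\mathbb E\tau_z=\infty$ for $z>\zeta(r)$.

The exponent has two sources. A fraction of order $n^{-(1-r)}$ of the questions look tied after $n$ samples. A tied question avoids the threshold for that long with probability $n^{-\beta(z)+o(1)}$.

### 4.2 Fixed Budget

> **Theorem 4.** Assume (A1)–(A3), and run budgeted ASC with
> $$\frac{\log\bar x}{\log(\kappa\bar x)}\to\lambda<r.$$
> Put $z^*=\zeta(r-\lambda)$. For any $1<z_-<z^*<z_+$, with probability tending to one,
> $$\min(\tau_{z_-,i},\kappa)\le x_i\le\tau_{z_+,i}\qquad\text{for every question } i.$$
> A fraction $o(1)$ of the questions receives a fraction $1-o(1)$ of the budget. Unless $\Phi(-z^*)$ is one of the countably many values of $U$, the error converges to the positive error of the stopping rule $\tau_{z^*}$.

Budgeted ASC thus selects its own threshold, which depends on $\mathcal D$ only through $r$.

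Consider generic margins, no cap, and $\bar x=N^{o(1)}$. Then $\lambda=0$, and $z^*$ solves

$$z\int_0^z e^{y^2/2}\,dy=e^{z^2/2},\qquad\text{so}\qquad z^*\approx1.3069,\quad\Phi(z^*)\approx0.904.$$

Three identical answers give confidence $15/16>0.904$. With probability tending to one, no question that begins this way is sampled again. Therefore

$$\liminf\mathrm{err}\ \ge\ \mathbb E\sum_{j\ge2}p_j^3.$$

For two answers with $p_2$ uniform on $(0,1/2)$, at least $1/32$ of the answers remain wrong in the limit, although the budget per question diverges.

**Related work.** The score $U$ was used for repeated labeling by Sheng et al. (2008). With two answers, budgeted ASC is close to the APT algorithm for thresholding bandits (Locatelli et al., 2016). Tao et al. (2019) and Ouhamma et al. (2021) recognized that minimizing the number of errors requires limiting the effort spent on near-ties. Their indices penalize the sample count and are not blends. The APT bound of Ouhamma et al. is informative only once $T$ exceeds the order of $\sum_i1/m_i$, which is $N^2$ for generic margins. For uncapped blends, Theorem 1 shows that this exponent is necessary.

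Reading a greedy allocation through per-item crossing times is an idea used by Ouhamma et al. and by Li et al. (2023). The latter show that greedy best-arm selection is inconsistent in a many-arm limit. Our random-walk estimate uses the space-time harmonic functions behind the results of Breiman and Shepp. The constant 1.3069 also appears in the martingale inequalities of Davis (1976).

Recent work on SC studies optimal stopping for one question (Huang et al., 2026), knowledge-gradient allocation (Liu et al., 2026), and learned priorities that outperform Blend-ASC empirically (Wang et al., 2026). We know of no earlier derivation of the cap law, the critical cap or the ceiling.

## 5 Comparison with Reported Experiments

We ran no new experiments, and our asymptotic results do not predict errors at small budgets. They are consistent with the tables of Feng et al. There, the speed-up of Blend-ASC averages 4.8 and never exceeds $128/9\approx14.2$. For Llama on GSM8K, ASC fails to reach the accuracy of uniform sampling with 128 samples.

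## 6 Conclusion and Future Work

The cap is the parameter that controls the asymptotic performance of Blend-ASC. Below a critical scale it equals the speed-up, and above that scale near-ties prevent the correction of early mistakes.

Two cases remain open. When $\kappa/\kappa^*$ converges to a positive constant, we have only the lower bound of Corollary 2, and the choice of blend may matter. When multiway ties are common, (A2) fails, and we expect a higher-dimensional exit problem to determine the ceiling.

# Appendix

## A Proofs

### A.1 Preliminaries

Draw an infinite sample sequence for each question in advance. Let $X_j(\ell)$ count answer $j$ among the first $\ell$ samples, and let $\mathbb P_p$ denote probability given the question. Positive constants $c,C$ may depend on $\mathcal D$, $w_0$ and fixed parameters, but not on $p,N,\kappa$ or $\bar x$.

Put $d=p_1-p_2$ and $d'=p_1-p_3$. By (A3),

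$$\rho m\le d^2\le2m,\qquad\rho m'\le d'^2\le2m'.$$

Taking $u=1$ in (A2) gives $\mathbb P(m\le t)\le C_0t^{1-r}$ for all $t>0$.

When analyzing an allocation, we set $n=\lceil\kappa\bar x\rceil$. The eligibility rule implies that $x_i\le n$ for every $i$, and that fewer than $N/\kappa$ questions are ineligible at any step.

> **Lemma 5.** For top counts $a\ge b$, put $s=a+b\ge1$ and $Z=(a-b)/\sqrt s$. Then
> $$\tfrac18e^{-Z^2}\le U\le\tfrac12f_{a,b}(\tfrac12)\le s\,e^{-Z^2/2},\qquad|U-\Phi(-Z)|\le C/\sqrt s.$$
> In particular, $V\ge2U/w_0$.

*Proof.* Let $X\sim\mathrm{Bin}(s,1/2)$. The beta–binomial identities give

$$U=\tfrac12\mathbb P(X\ge a)+\tfrac12\mathbb P(X>a),\qquad f_{a,b}(\tfrac12)=(s+1)\mathbb P(X=a).$$

The normal approximation follows from the Berry–Esseen theorem. The density is nondecreasing on $[0,1/2]$, so $U\le f_{a,b}(1/2)/2$. Hoeffding's inequality gives $\mathbb P(X=a)\le e^{-Z^2/2}$.

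For the lower bound, let $Q=\mathrm{Bin}(s,a/s)$. Its integer mean $a$ is a median, so $Q(X\ge a)\ge1/2$. Its likelihood ratio against $\mathrm{Bin}(s,1/2)$ has second moment $(1+Z^2/s)^s\le e^{Z^2}$. Cauchy–Schwarz gives $1/4\le e^{Z^2}\mathbb P(X\ge a)$. ∎

Let $Y_\ell=\sup_j|X_j(\ell)/\ell-p_j|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2\ell y^2}$ the probability that an empirical distribution function deviates by more than $y$. It gives the first of the bounds

$$\mathbb P_p(Y_\ell>y)\le2e^{-\ell y^2/2},\qquad\mathbb P_p\Big(\sup_{\ell\ge k}Y_\ell\ge y\Big)\le\frac{16}{k^2y^4}.\tag{1}$$

For the second, integrate the first to get $\mathbb E_pY_k^4\le16/k^2$. Empirical frequencies form a reverse martingale, so Doob's inequality applies to $Y_\ell^4$.

Call a question *$L$-regular* if $Y_\ell\le L/\sqrt\ell$ for all $\ell\le n$.

> **Lemma 6.** For an $L$-regular question and $1\le\ell\le n$:
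>
> (i) if $\ell d^2>4L^2$, answer 1 is the strict leader;
>
> (ii) if $\ell d^2\le4L^2$, then $Z^2\le32L^2/\rho^2$;
>
> (iii) if $\ell d^2\ge16L^2$, then $Z^2\ge\ell d^2/4$.

*Proof.* For $j\ge2$ we have $X_1-X_j\ge\ell d-2L\sqrt\ell$. This proves (i). In case (iii) it gives $a-b\ge\ell d/2$, which suffices because $s\le\ell$.

In case (ii), $a-b\le\ell d+2L\sqrt\ell\le4L\sqrt\ell$. If $\ell\ge4L^2/\rho^2$, then $s\ge X_1\ge\rho\ell/2$, so $Z^2\le32L^2/\rho$. Otherwise $Z^2\le s\le\ell<4L^2/\rho^2$. ∎

### A.2 Proof of Theorem 1(a)

For $\varepsilon\in(0,1/2]$, consider the window $(1-\varepsilon)n\le\ell\le n$. Let $F^+$ be the event that answer 1 fails to be the strict leader somewhere in the window. Let $F^-$ be the event that $X_2>X_1$ throughout it.

> **Lemma 7.** The limits $A^\pm_\varepsilon=\lim_{n\to\infty}n^{1-r}\mathbb P(F^\pm)$ exist, and both tend to $A$ as $\varepsilon\to0$.

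*Proof.* Fix $R>1$. By (1) with $y=d/2$, we have $\mathbb P_p(F^+)\le C(nm)^{-2}$. Summing over dyadic ranges of $m$, the questions with $m>R/n$ contribute at most $CR^{-1-r}n^{-(1-r)}$ to either probability. By (A2), those with $m\le R/n$ and $m'\le n^{-1/2}$ have mass $o(n^{-(1-r)})$.

The remaining questions have $d'\ge cn^{-1/4}$. By (1), answer 1 beats every $j\ge3$ throughout the window with probability $1-o(1)$, uniformly over these questions.

The walk $X_1-X_2$ has bounded steps, with mean $d$ and variance $p_1+p_2-d^2\ge\rho/2$. The ratio of its squared mean to its variance is $(2+o(1))m$. Along any sequence of remaining questions with $nm\to u$, the invariance principle for triangular arrays shows that the rescaled walk converges to $G_t+\sqrt{2u}\,t$, where $G$ is Brownian motion.

Let $h^+_\varepsilon(u)$ and $h^-_\varepsilon(u)$ be the probabilities that this process is negative somewhere, respectively everywhere, on $[1-\varepsilon,1]$. Its extrema on this interval have no atoms, and both functions are continuous. By compactness of $[0,R]$,

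$$\mathbb P_p(F^\pm)=h^\pm_\varepsilon(nm)+o(1)$$

uniformly over the remaining questions.

By (A1), the law of $nm$, multiplied by $n^{1-r}$, converges weakly on $[0,R]$ to $c_0\,d(u^{1-r})$. Letting $R\to\infty$ gives

$$A^\pm_\varepsilon=c_0\int_0^\infty h^\pm_\varepsilon(u)\,d(u^{1-r})<\infty.$$

As $\varepsilon\to0$, both integrands tend to $\Phi(-\sqrt{2u})$, and both are dominated by $h^+_{1/2}$. The common limit is $\frac{c_0}2\mathbb E(G_1^2/2)^{1-r}=A$. ∎

Since $\mathbb P(F^-)\le\mathrm{err}_{\rm SC}(n)\le\mathbb P(F^+)$, we obtain $\mathrm{err}_{\rm SC}(n)\sim An^{-(1-r)}$. We now prove the same two bounds for a blend, up to a negligible term.

**Open questions have priority.** Assume $\kappa=o(\kappa^*)$, so that $\log n\asymp\log\bar x$. Take $L^2=6\log n$. By (1), a question is irregular with probability at most $2n^{-2}$.

Call a regular question with current count $\ell$ *open* if $\ell d^2\le4L^2$, and *settled* if $\ell d^2\ge ML^2$, where $M\ge16$. By Lemmas 5 and 6, both scores of an open question are at least $cn^{-192/\rho^2}$. Both scores of a settled question are at most $Cn^{2-3M/4}$. Fix $M$ large. For large $n$, a blend then cannot pick a settled question while an open one is eligible.

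**A settled question is picked near the end.** Set $\sigma_i=\min(n,ML^2/d_i^2)$ if question $i$ is regular, and $\sigma_i=n$ otherwise. After the first round, question $i$ is picked at most $\sigma_i$ times while not settled. The $\sigma_i$ are independent, and

$$\mathbb E\sigma_i\le\frac2n+C\int_0^n(L^2/v)^{1-r}\,dv\le Cn^r(\log n)^{1-r}\le\delta\bar x,$$

where $\delta=C(\kappa/\kappa^*)^r\to0$.

Let $E$ be the event $\sum_i\sigma_i\ge\varepsilon T/4$. Markov's inequality gives $\mathbb P(E)\to0$. If $N\ge\kappa\log\bar x$, then $T/n\ge\frac12\log\bar x$. The Chernoff bound for the variables $\sigma_i/n\in[0,1]$ then gives

$$\mathbb P(E)\le(4e\delta/\varepsilon)^{\varepsilon T/(4n)}=o(1/n).$$

Outside $E$, some step $t\ge(1-\varepsilon/2)T$ picks a settled question.

**The error.** Consider any regular question at that step. If it is not open, its final answer is correct by Lemma 6(i). If it is open, it is ineligible, so its final count lies in $[(1-\varepsilon)n,n]$. A wrong final answer therefore implies $F^+$.

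Conversely, $F^-$ implies $nd^2\le4L^2$ by Lemma 6(i). The question is then open at that step, so its final count lies in the window and its answer is wrong. Hence

$$\mathbb P(F^-)-\mathbb P(E)-2n^{-2}\le\mathrm{err}\le\mathbb P(F^+)+\mathbb P(E)+2n^{-2}.$$

Both claims follow from Lemma 7, the second by letting $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 1(b) and (c)

Call a question a *δ-blocker* if $U\ge\delta$ at every count $1\le\ell\le n$ of its sample sequence.

> **Lemma 8.** Let $\delta\in(0,1/2]$, possibly depending on $\bar x$. If $\kappa\,\mathbb P(\delta\text{-blocker})\to\infty$, then eventually $\mathrm{err}\ge c\delta^C$ for every blend. The constants depend only on $\mathcal D$ and $w_0$.

*Proof.* Fix a question $i$. The number of blockers among the other questions is binomial. The ratio of its mean to $N/\kappa\ge1$ tends to infinity, so by Chebyshev's inequality it is at least $N/\kappa$ with probability tending to one. On this event, which is independent of question $i$, some blocker is eligible at every step. That blocker has $U\ge\delta$ and $V\ge2\delta/w_0$.

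Choose $k\le C\log(1/\delta)$ with $w_0^2k(k+1)2^{-k}<2\delta$. After $k$ identical answers, a question has

$$U=2^{-k-1}<\delta,\qquad V\le w_0k(k+1)2^{-k}<2\delta/w_0,$$

so it is never picked again. If the first $k$ samples of question $i$ all equal answer 2, its final answer is therefore wrong. Thus

$$\mathrm{err}\ge\tfrac12\,\mathbb P(p_2\ge\rho/2)\,(\rho/2)^k.$$

The probability on the right is positive by (A1) and (A3). ∎

**Part (c).** The hypothesis gives $\kappa\ge n^{1-r+\varepsilon'}$ eventually, for some $\varepsilon'>0$. Choose $z>\zeta(r)$ with $\beta(z)<\varepsilon'$. Every question with $\tau_z>n$ is a $\Phi(-z)$-blocker. Proposition 3, proved independently in A.5, gives $\kappa\,\mathbb P(\tau_z>n)\to\infty$. Lemma 8 applies with constant δ.

**Part (b).** By part (c) and passage to subsequences, we may assume $\kappa\le(\kappa^*)^2$, so that $\log n\asymp\log\bar x$. Fix $\varepsilon>0$ and take $L^2=\varepsilon\log n$. Apply the second bound in (1) on each dyadic block $[k,2k)$, with $y=L/\sqrt{2k}$. Uniformly in $p$, a question is irregular with probability at most

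$$64(1+\log_2n)/L^4=o(1).$$

A regular question with $m\le L^2/n$ satisfies the condition of Lemma 6(ii) at every count. By Lemma 5, it is a δ-blocker with $\delta=\frac18n^{-32\varepsilon/\rho^2}$. By (A1),

$$\kappa\,\mathbb P(m\le L^2/n)\asymp(\kappa/\kappa^*)^r\to\infty.$$

Lemma 8 gives $\mathrm{err}\ge cn^{-C\varepsilon}$, with $C$ independent of ε. Since ε is arbitrary, the claim follows. ∎

### A.4 Proof of Corollary 2

The second statement is Theorem 1(a), because $e^*=(\kappa^*\bar x)^{-(1-r)}$.

For the first, fix a question with $m\le1/(8n)$, and exchange answers 1 and 2 in its samples. The Hellinger affinity between the original and exchanged laws of one sample is $1-m$. The laws of the first $n$ samples are therefore within total variation $\sqrt{1-(1-m)^{2n}}\le1/2$.

The exchange leaves the allocation unchanged and swaps the outputs 1 and 2. Hence $\mathbb P_p(\text{output }2)\ge\mathbb P_p(\text{output }1)-1/2$, and the error on this question is at least $1/4$. By (A1), $\mathrm{err}\ge cn^{-(1-r)}$.

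This proves the claim along subsequences on which $\kappa/\kappa^*$ is bounded. Theorem 1(b) proves it along those on which $\kappa/\kappa^*\to\infty$. ∎

### A.5 Proof of Proposition 3

In this section, $n$ is an arbitrary large integer. The series for $g_\gamma$ shows that it decreases from 1 to $-\infty$ on $[0,\infty)$, with a simple zero. It also gives

$$g_\gamma''-yg_\gamma'+2\gamma g_\gamma=0.$$

The zero depends continuously on γ, and it is strictly decreasing by Sturm comparison. The limiting cases $g_0=1$ and $g_1=1-y^2$ give the stated range of ζ.

> **Lemma 9.** Let $S_s$ be a walk with independent $\pm1$ steps of mean θ, and fix $\gamma\in(0,1)$.
>
> (i) Fix $0<z<\zeta(\gamma)$. Uniformly in θ, in $1\le k\le h$ and in $S_k$,
> $$\mathbb P\big(|S_s|\le z\sqrt s\text{ for }k\le s\le h\ \big|\ S_k\big)\le C(k/h)^\gamma.$$
>
> (ii) Fix a sufficiently large even $k$ and a constant $C_1$. If $h\ge k$ and $|\theta|\le\min(1/2,C_1/\sqrt h)$, then
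> $$\mathbb P\big(|S_s|<\zeta(\gamma)\sqrt s\text{ for }k\le s\le h\ \big|\ S_k=0\big)\ge ch^{-\gamma}.$$

*Proof.* First take $\theta=0$. The function $H(s,x)=s^\gamma g_\gamma(x/\sqrt s)$ satisfies $H_s+\frac12H_{xx}=0$. When $x/\sqrt s$ is bounded, both $H_{ss}$ and $H_{xxxx}$ are $O(s^{\gamma-2})$. Taylor expansion about $(s+1,x)$ then gives

$$\tfrac12H(s+1,x+1)+\tfrac12H(s+1,x-1)-H(s,x)=O(s^{\gamma-2}).$$

Let σ be the first $s\ge k$ at which the constraint in question fails. We may assume $\sigma>k$. Summing the one-step errors yields

$$\mathbb E\,H(\sigma\wedge h,S_{\sigma\wedge h})=H(k,S_k)+O(k^{\gamma-1}).\tag{2}$$

In (i), it suffices to treat large $k$. Then $|S_\sigma|\le z\sqrt\sigma+1\le\zeta(\gamma)\sqrt\sigma$, so $H\ge0$ at the exit. Equation (2) gives $g_\gamma(z)h^\gamma\,\mathbb P(\sigma>h)\le Ck^\gamma$.

In (ii), $H\le0$ at the exit and $H(h,\cdot)\le h^\gamma$. Equation (2) gives $h^\gamma\,\mathbb P(\sigma>h)\ge k^\gamma-Ck^{\gamma-1}>0$.

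For general θ, a path with $v=h-k$ steps and displacement $D$ has likelihood ratio

$$\Lambda=(1+\theta)^{(v+D)/2}(1-\theta)^{(v-D)/2}.$$

In (i), we may assume $h\ge2k$, and surviving paths have $|D|\le2z\sqrt h$. The ratio is maximized at $\theta=D/v$, so $\Lambda\le e^{D^2/v}\le e^{8z^2}$. In (ii), surviving paths have $\Lambda\ge(1-\theta^2)^{h/2}(1-|\theta|)^{\zeta(\gamma)\sqrt h}\ge c$. ∎

The next lemma controls the period during which three or more answers compete.

> **Lemma 10.** For every $z>1$, there is $\eta>0$ such that $\mathbb P_p(\tau_z>k)\le Ck^{-\eta}$ whenever $\rho\le p_1\le3/4$.

*Proof.* Let $k$ be large. Condition on the first $k$ samples, and suppose $Y_k\le\rho/4$. Choose $j$ to maximize $X_j(k)+kp_j$. Comparison with answer 1 gives $3\rho/4\le p_j\le3/4$.

Let $\xi_i$ count answer $i$ among the next $k$ samples. By the Berry–Esseen theorem, $\xi_j\ge kp_j+(2z+4)\sqrt k$ with probability at least $c$. Given such a value of $\xi_j$, the remaining samples are independent draws from $p$ conditioned on avoiding $j$. Each $\xi_i$ with $i\ne j$ then has conditional mean at most $kp_i$. By (1), with conditional probability at least $1-2e^{-2}$, all of them satisfy $\xi_i\le kp_i+2\sqrt k$.

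On these events, answer $j$ leads by at least $(2z+2)\sqrt k$ at count $2k$. Thus $Z\ge z+1$ and $s\ge3\rho k/4$, and Lemma 5 gives $\tau_z\le2k$. We have shown that

$$\mathbb P_p(\tau_z>2k)\le(1-c)\,\mathbb P_p(\tau_z>k)+2e^{-\rho^2k/32}.$$

Iterating over powers of two proves the lemma. ∎

From now on, let $S_s$ be the value of $X_1-X_2$ after the $s$-th sample that lies in $\{1,2\}$. It is a $\pm1$ walk with $\theta=d/(p_1+p_2)$.

**Upper bound.** Fix $0<\gamma<\min(\beta(z),r+\eta)$ and $z'\in(z,\zeta(\gamma))$. Take $L=\log n$. By (1), the probability of irregularity is smaller than every power of $1/n$.

A regular question with $nd^2\ge16L^2$ has stopped by count $n$, by Lemmas 5 and 6(iii). We may therefore assume $nd^2<16L^2$. This implies $p_1\le3/4$ and $m\le t_n:=16L^2/(\rho n)$.

Put $k=\lceil64L^2/d'^2\rceil$ and $h=\lfloor\rho n/2\rfloor$, and suppose first that $k\le h$. Then $d'\ge2d$, so $p_2-p_3\ge d'/2$. For a regular question, answers 1 and 2 are the top two at every count in $[k,n]$, and $X_1(n)+X_2(n)\ge h$. Since $k\ge64L^2\to\infty$, Lemma 5 shows that $\tau_z>n$ forces

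$$|S_s|\le z'\sqrt s\qquad\text{for }k\le s\le h.$$

The steps of $S$ after its $k$-th step are independent of the first $k$ samples and of $S_k$. Lemmas 9(i) and 10 give

$$\mathbb P_p(\tau_z>n,\ \text{regular})\le Ck^{-\eta}(k/n)^\gamma.$$

If instead $k>h$, Lemma 10 gives the bound $Cn^{-\eta}$. Since $\gamma-\eta<r$, both bounds are at most

$$Cn^{-\gamma}\min(k,n)^r\le Cn^{-\gamma}L^{2r}\min(1/m',n)^r.$$

Split the range of $m'$ into $[0,1/n]$ and $O(\log n)$ dyadic intervals. By (A2), each piece contributes at most $Ct_n^{1-r}$ to $\mathbb E[\mathbf 1\{m\le t_n\}\min(1/m',n)^r]$. Therefore

$$\mathbb P(\tau_z>n)\le n^{-(1-r)-\gamma+o(1)}.$$

If $z<\zeta(r)$, we can choose $\gamma>r$, and the tail is summable. If $z\ge\zeta(r)$, we let γ increase to $\beta(z)$.

**Lower bound.** Fix $\gamma\in(\beta(z),1)$, so that $\zeta(\gamma)<z$. Choose $u_0>0$ with $C_0u_0^r\le c_0/4$. By (A1) and (A2), the questions with $m\le1/n$ and $m'>u_0$ eventually have mass at least $c_0n^{-(1-r)}/2$. For large $n$, they satisfy

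$$p_2\ge\rho/2,\qquad p_2-p_3\ge\Delta:=\tfrac12\sqrt{\rho u_0},\qquad\theta\le C/\sqrt n.$$

Fix a large even $k$. With probability at least $(\rho/2)^k$, the first $k$ samples alternate between answers 1 and 2. During these samples, $U\ge1/4>\Phi(-z)$.

In the later samples, merge answers 1 and 2 into one symbol. The merged sequence is independent of the later steps of $S$. By (1), there is a constant $v_0$, independent of $k$, such that the following holds with probability at least $1/2$: for every $v$, all counts in the first $v$ merged samples are within $\Delta v/4+v_0$ of their means. On this event, at count $k+v$,

$$\frac{X_1+X_2}2-\max_{j\ge3}X_j\ \ge\ \frac k2+\frac{\Delta v}2-2v_0\ >\ \zeta(\gamma)\sqrt{k+v}.$$

The last inequality holds for all $v\ge0$ once $k$ is large.

Independently, Lemma 9(ii) gives $|S_s|<\zeta(\gamma)\sqrt s$ for $k\le s\le n$ with probability at least $cn^{-\gamma}$. On all these events, answers 1 and 2 remain the top two from count $k$ to count $n$, with $Z<\zeta(\gamma)<z$ and $s\ge k$. For large $k$, Lemma 5 then gives $\tau_z>n$. Thus $\mathbb P(\tau_z>n)\ge cn^{-(1-r)-\gamma}$, and we let γ decrease to $\beta(z)$. ∎

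### A.6 Proof of Theorem 4

Here $\bar x=n^{\lambda+o(1)}$ and $\kappa=n^{1-\lambda+o(1)}\to\infty$.

**Upper bound on the counts.** Since $\beta(z_+)<r-\lambda$, Proposition 3 gives $\kappa\,\mathbb P(\tau_{z_+}>n)\to\infty$. As in Lemma 8, with probability tending to one, at least $N/\kappa$ questions have $\tau_{z_+}>n$. At every step, one of them is eligible and has $U>\Phi(-z_+)$. ASC therefore never picks a question whose count equals its $\tau_{z_+}$.

**Lower bound on the counts.** We claim that $\mathbb E\min(\tau_{z_-},n)=o(\bar x)$. If $\lambda=0$, this holds because $\mathbb E\tau_{z_-}<\infty$. If $\lambda>0$, we may increase $z_-$ so that $\zeta(r)<z_-<z^*$. Summing the tail in Proposition 3 then gives $n^{r-\beta(z_-)+o(1)}$, and $r-\beta(z_-)<\lambda$.

By Markov's inequality, $\sum_i\min(\tau_{z_-,i},n)<T$ with probability tending to one. Since $\sum_ix_i=T$ and $x_i\le n$, some question is then picked when its count equals its $\tau_{z_-}$. At that step, every eligible question has $U\le\Phi(-z_-)$, so it has reached its own $\tau_{z_-}$. Every ineligible question holds more than κ samples. This proves the lower bound.

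**Concentration of the budget.** By the upper bound, the fraction of questions with $x_i>\sqrt{\bar x}$ tends to zero in probability, because $\mathbb P(\tau_{z_+}>\sqrt{\bar x})\to0$. The other questions receive at most $N\sqrt{\bar x}=o(T)$ samples in total.

**The limiting error.** The time $\tau_{z^*}$ is almost surely finite. If $\Phi(-z^*)$ is not a value of $U$, then $\mathbb P(\tau_{z_-}=\tau_{z_+})\to1$ as $z_\pm\to z^*$. The two bounds and $\kappa\to\infty$ give $\mathbb P(x_i=\tau_{z^*,i})\to1$, uniformly in $i$. The error therefore converges to that of $\tau_{z^*}$. This limit is positive, because a sufficiently long initial run of answer 2 has positive probability and triggers the stopping rule. ∎
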